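# ALMOST-SURE POSTERIOR DRIFT: MAKING REUSED DATA FRESH WITH BOUNDEDLY MANY EDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A posterior drift profile bounds the *average* distance between a dataset used for selection and a fresh dataset. We ask what it costs to bound this distance *with probability one*. For independent records under Hamming distance, the answer is one record beyond rounding. The worst-case mean profile is $n\tanh(\eta/4)$, and the worst-case almost-sure profile is at most $\lceil(n+1)\tanh(\eta/4)\rceil$. Consequently, after any $\epsilon$-differentially private analysis, replacing about $n\epsilon/4$ records yields a dataset that has exactly the original law and is exactly independent of the output. Under $(\epsilon,\delta)$-privacy, the expected number of further replacements is at most $n\delta$. Every procedure that tolerates this much contamination therefore remains valid after private selection, and every fresh-data tail bound for a Lipschitz statistic transfers with a fixed shift. The proof reduces all product laws and mechanisms to two shifted logistic samples, and couples their order statistics outward from a random crossing point.

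## 1 INTRODUCTION

Statistical guarantees are usually proved for data that played no part in choosing the analysis. When the same data also select a model or hypothesis, each guarantee needs a new justification. Differential privacy (DP) supplies one for low-sensitivity queries (Dwork et al., 2015a; Bassily et al., 2016; Jung et al., 2020). A more direct justification would be to show that the reused dataset *is* a fresh dataset, apart from a bounded number of records.

The manuscript *Posterior drift profiles for adaptive generalization and concentration* (Anonymous; henceforth PDP) gives an averaged statement of this kind. For a data law $P$ and a log-likelihood $g$, write $Q_g=e^gP/\mathbb E_Pe^g$ for the posterior. PDP studies

$$\Theta_P(\eta)=\sup_{\mathrm{Lip}(g)\le\eta}W_1(Q_g,P)$$

and proves $\Theta_P(\eta)\le n\tanh(\eta/4)$ for product laws under Hamming distance. It also notes that its Gaussian bound is known to hold in the almost-sure distance $W_\infty$ (Khudiakova et al., 2025). Does the Hamming bound hold almost surely too?

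The usual coupling cannot show this. It matches one record at a time, and in the worst case each step fails with probability $\tanh(\eta/4)$. The number of mismatches then has binomial fluctuations and can equal $n$. We show that a coupling of whole datasets removes the entire upper tail of these fluctuations.

### 1.1 Main results and contributions

**The mean bound holds almost surely.** Put

$$t_\eta=\tanh(\eta/4),\qquad r_n(\eta)=\lceil(n+1)t_\eta\rceil .$$

For every product law and every $\eta$-Lipschitz score, $W_\infty(Q_g,P)\le r_n(\eta)$ (Theorem 2). The alphabets and marginals are arbitrary, and the posterior may be dependent. The worst case is at least $\lceil nt_\eta\rceil$, and the remaining record is sometimes necessary.

**One coupling, two uses.** For an $(\epsilon,\delta)$-DP transcript, we obtain a fresh dataset whose distance from the real one exceeds $r_n(\epsilon)$ by at most $n\delta$ in expectation (Theorem 3). This reduces private selection to adversarial contamination, with no sensitivity assumption on the subsequent analysis (Section 3). It also transfers a selected statistic's own fresh-data tails (Section 4). In particular, it gives conditional concentration under approximate DP, which PDP's Appendix H leaves untreated.

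**Method, and relation to existing work.** A rearrangement of dual transport potentials reduces the problem to a logistic location shift (Section 5.1). We solve that case by an explicit coupling of order statistics (Section 5.2). To our knowledge, no nontrivial almost-sure bound was previously available for general product laws. Table 1 compares the results with PDP, and Appendix B discusses other work and the origins of the tools.

Table 1: Distance $d$ between reused and fresh data under a suitable coupling. Here $\Pi$ is the transcript and $M=\min(K,N-K)$.

| Setting | Mean drift (PDP) | This paper |
|---|---|---|
| Product law, $\eta$-Lipschitz score | $\mathbb Ed\le nt_\eta$ | $d\le\lceil(n+1)t_\eta\rceil$ a.s. |
| Product law, $(\epsilon,\delta)$-DP | $\mathbb E(\mathbb E[d\mid\Pi]-nt_\epsilon)_+\le n\delta$ | $\mathbb E(d-r_n(\epsilon))_+\le n\delta$ |
| Uniform $K$-subset of $[N]$, swap distance | $\mathbb Ed\le Mt_\eta$ | $d\le\lceil(M+1)t_\eta\rceil$ a.s. |

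## 2 ALMOST-SURE DRIFT PROFILES

Let $P=\bigotimes_{i=1}^nP_i$ on a product of standard Borel spaces $\Omega_i$. Write $D(x,y)=\{i:x_i\ne y_i\}$ and $d_H(x,y)=|D(x,y)|$. Functions are measurable, and Lipschitz constants refer to $d_H$ unless stated otherwise. The distance $W_\infty(Q,P)$ is the least $r$ for which some coupling of $X\sim Q$ and $Y\sim P$ has $d_H(X,Y)\le r$ almost surely.

**Definition 1** (Almost-sure drift profile). *For $\eta\ge0$, let*

$$\Theta^\infty_P(\eta)=\sup_{\mathrm{Lip}(g)\le\eta}W_\infty(Q_g,P).$$

Our argument needs less than a Lipschitz score. It uses only that conditioning multiplies the odds of a one-record event by at most $e^\eta$. Multiplying the odds of a probability $p$ by $e^\eta$ gives the probability

$$\tau_\eta(p)=\frac{e^\eta p}{1-p+e^\eta p}.$$

Elementary calculus shows that

$$\max_{0\le p\le1}\big(\tau_\eta(p)-p\big)=t_\eta. \tag{1}$$

The maximum is attained at $p_\eta=1/(1+e^{\eta/2})$, where $\tau_\eta(p_\eta)=1-p_\eta$.

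**Definition 2** (Odds defect). *For probability measures $\nu,\mu$ on one space, set*

$$e_\eta(\nu,\mu)=\sup_S\big[\nu(S)-\tau_\eta(\mu(S))\big]\ge0.$$

*For a random dataset $X$ and a standard Borel transcript $\Pi$, with any joint law, set*

$$\nu_i=\mathcal L(X_i\mid\Pi,X_{<i}),\qquad\Delta_i(\eta)=\mathbb E\,e_\eta(\nu_i,P_i).$$

Since $\tau_\eta$ is continuous, the supremum can be restricted to a countable generating algebra. The defect is therefore measurable.

**Theorem 1** (Fresh-data coupling). *For every such pair $(\Pi,X)$ and every $\eta\ge0$, there is a dataset $Y\sim P$ on an extended probability space, independent of $\Pi$, such that*

$$\mathbb E\big(d_H(X,Y)-r_n(\eta)\big)_+\le\sum_{i=1}^n\Delta_i(\eta). \tag{2}$$

*More generally, for each fixed partition $\mathcal B$ of $[n]$, there is such a $Y$ with*

$$\mathbb E\sum_{B\in\mathcal B}\big(|D(X,Y)\cap B|-r_{|B|}(\eta)\big)_+\le\sum_{i=1}^n\Delta_i(\eta). \tag{3}$$

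Section 5 proves this theorem. The following defect bounds adapt the one-record calculations in PDP's Appendices A and H.

**Lemma 1** (Defects of tilts and private transcripts).

*(a) If $X\sim Q_g$ with $\mathrm{Lip}(g)\le\eta$ and $\Pi$ is constant, then $\Delta_i(\eta)=0$.*

*(b) Let $X\sim P$ and $\Pi\sim K_X$. Suppose the channel is $(\epsilon,\delta)$-DP, meaning that $K_x(A)\le e^\epsilon K_{x'}(A)+\delta$ for all events $A$ whenever $d_H(x,x')\le1$. Then $\Delta_i(\epsilon)\le\delta$.*

*Proof.* For $S\subseteq\Omega_i$, write $q=\nu_i(S)$ and $p=P_i(S)$. Both parts use the identity

$$q(1-p)-e^\eta p(1-q)=(1-p+e^\eta p)\big(q-\tau_\eta(p)\big), \tag{4}$$

whose first factor on the right is at least one.

(a) The density of $\nu_i$ relative to $P_i$ is proportional to $w(z)=\int e^{g(X_{<i},z,y)}P_{>i}(dy)$, and $w(z)\le e^\eta w(z')$. Integrating over $(z,z')\in S\times S^c$ shows that (4) is nonpositive.

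(b) Fix a finite algebra of subsets of $\Omega_i$, and let $S=S(\Pi,X_{<i})$ maximize $q-\tau_\epsilon(p)$ over it. The maximum is nonnegative because the empty set is allowed. Draw $Z\sim P_i$ independently of $(\Pi,X)$. Given $X=x$ and $Z=z$, apply privacy to the event

$$\{\pi:x_i\in S(\pi,x_{<i}),\ z\notin S(\pi,x_{<i})\},$$

comparing $x$ with the dataset in which $z$ replaces $x_i$. Averaging, and exchanging the names of $X_i$ and $Z$ on the right, gives

$$\mathbb E[q(1-p)]\le e^\epsilon\,\mathbb E[p(1-q)]+\delta.$$

By (4), $\mathbb E[q-\tau_\epsilon(p)]\le\delta$. Let the finite algebras increase to a generating algebra and apply monotone convergence. □

**Theorem 2** (Worst-case almost-sure profile). *For all $n\ge1$ and $\eta\ge0$,*

$$\lceil nt_\eta\rceil\le\sup_{P\text{ product}}\Theta_P^\infty(\eta)\le\lceil(n+1)t_\eta\rceil .$$

*Proof.* The upper bound follows from (2) and Lemma 1(a). For the lower bound, take $P=\mathrm{Bernoulli}(p_\eta)^{\otimes n}$ and $g(x)=\eta\sum_ix_i$. By (1), the tilt moves the mean of $\sum_ix_i$ by $nt_\eta$. Hence the integer $W_\infty(Q_g,P)$ is at least $nt_\eta$. □

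**Theorem 3** (Private selection is a bounded edit). *Let $X\sim P$, and let $\Pi$ be an $(\epsilon,\delta)$-DP transcript of $X$. There is a dataset $Y\sim P$, independent of $\Pi$, with*

$$\mathbb E\big(d_H(X,Y)-r_n(\epsilon)\big)_+\le n\delta. \tag{5}$$

*If $\delta=0$, then $d_H(X,Y)\le r_n(\epsilon)$ almost surely.*

*Proof.* Combine (2) with Lemma 1(b). □

For example, after any $0.1$-DP analysis of $999$ independent records, $25$ replacements always suffice. When $\epsilon\le2\log(1+2/n)$ and $\delta=0$, one replacement suffices.

## 3 USE 1: FROM ROBUSTNESS TO VALIDITY AFTER SELECTION

In this section and the next, assume the setting of Theorem 3. Write $r=r_n(\epsilon)$ and $Q_\pi=\mathcal L(X\mid\Pi=\pi)$, and define

$$\mathcal E(\pi)=\mathbb E\big[(d_H(X,Y)-r)_+\mid\Pi=\pi\big].$$

Thus $\mathbb E\,\mathcal E(\Pi)\le n\delta$. For a Borel set $A$, let $A^\rho$ consist of the datasets within distance $\rho$ of $A$. This set is analytic, so its probability is well defined.

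**Corollary 1** (Posterior events and prior neighborhoods). *For almost every $\pi$, simultaneously for all Borel $A$ and all integers $\rho\ge r$,*

$$Q_\pi(A)\le P(A^\rho)+\frac{\mathcal E(\pi)}{\rho-r+1}. \tag{6}$$

*Proof.* Given $\Pi=\pi$, the dataset $Y$ still has law $P$. If $X\in A$, then either $Y\in A^\rho$ or $d_H(X,Y)\ge\rho+1$. Apply Markov's inequality to the second event. □

**Reading the bound as a reduction.** Let the transcript choose an estimator, confidence set or test, and let $A_\pi$ be the set of datasets on which it fails. A guarantee in the strong contamination model (Diakonikolas & Kane, 2023) says that, with probability $1-\beta$ over fresh data, no replacement of $\rho$ records causes failure. This is exactly the statement $P(A_\pi^\rho)\le\beta$.

If this holds for each fixed $\pi$, the selected procedure fails on the *reused* data with probability at most

$$\beta+\frac{n\delta}{\rho-r+1}.$$

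Under pure DP, robustness to $r$ replacements preserves the confidence level exactly, however small $\beta$ is, and does so conditionally on the transcript. The selected procedure need not be private or Lipschitz.

**Calibration example.** Suppose the records are i.i.d. and an $\epsilon$-DP transcript selects a real score with continuous population distribution function $H_\pi$. Let $Z_{(k)}$ and $Z'_{(k)}$ be the ordered scores of $X$ and $Y$. For $1\le k\le n-r$, we have $Z_{(k+r)}\ge Z'_{(k)}$. Conditionally on the transcript, the coverage $H_\pi(Z_{(k+r)})$ therefore stochastically dominates $\mathrm{Beta}(k,n+1-k)$. This is the exact coverage law at rank $k$ for an independent calibration set, so reusing the training data costs at most $r$ ranks.

## 4 USE 2: TRANSFERRING ARBITRARY TAIL BOUNDS

Let the transcript select a jointly measurable statistic $f_\pi$ with $\mathrm{Lip}(f_\pi)\le L$, and put $\mu_\pi=\mathbb E_Pf_\pi$.

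**Corollary 2** (Tail transfer). *For almost every $\pi$, all $w\ge0$ and all $\gamma>0$,*

$$Q_\pi\big[|f_\pi-\mu_\pi|>w+L(r+n\gamma)\big]\le P\big[|f_\pi-\mu_\pi|>w\big]+\frac{\mathcal E(\pi)}{n\gamma}. \tag{7}$$

*If $\delta=0$, every quantile of $f_\pi$ under $Q_\pi$ is within $Lr$ of the same quantile under $P$.*

*Proof.* Use $|f_\pi(X)-f_\pi(Y)|\le L\,d_H(X,Y)$ and Markov's inequality. □

**Learning example.** Take $L=1/n$. Apply McDiarmid's inequality (McDiarmid, 1989) on the right of (7), use $r<nt_\epsilon+2$, and average over transcripts. For $0<\beta<1$ and $\gamma>0$,

$$\mathbb P\left[|f_\Pi(X)-\mu_\Pi|>\tanh\frac\epsilon4+\frac2n+\gamma+\sqrt{\frac{\log(2/\beta)}{2n}}\right]\le\beta+\frac\delta\gamma. \tag{8}$$

Up to $2/n$, the bias and sampling terms of PDP's pure-privacy bound thus survive under approximate privacy.

Sharper fresh-data bounds transfer in the same way. For an i.i.d. average of a selected $[0,1]$-valued loss with population variance $\sigma_\pi^2$, Bernstein's inequality replaces the square root in (8) by

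$$\sigma_\Pi\sqrt{\frac{2\log(2/\beta)}n}+\frac{2\log(2/\beta)}{3n}.$$

For a zero–one loss, exact binomial quantiles can be used.

## 5 CONSTRUCTING THE COUPLING: ONE EXTREMAL PAIR

Fix $\eta$, and define the logistic distribution functions

$$F(s)=\frac1{1+e^{-s}},\qquad G(s)=F(s-\eta).$$

With $\bar F=1-F$ and $\bar G=1-G$, direct calculation and (1) give

$$F'=F\bar F,\qquad G'=G\bar G,\qquad\bar G=\tau_\eta(\bar F),\qquad0\le F-G\le t_\eta. \tag{9}$$

Throughout this section, $U$ is a vector of $n$ independent draws from $G$, and $V$ is a vector of $n$ independent draws from $F$. They stand in for the reused and fresh data, respectively.

### 5.1 Reduction to a logistic shift

**Proposition 1** (Logistic comparison). *Suppose the spaces $\Omega_i$ are finite, $X\sim Q$, and $\Pi$ is constant. Let $\kappa$ be a real function on subsets of $[n]$ with $0\le\kappa(D\cup\{i\})-\kappa(D)\le1$ for all $D$ and $i$. Then every coupling of $U$ and $V$ satisfies*

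$$\min_{X\sim Q,\ Y\sim P}\mathbb E\,\kappa(D(X,Y))\le\mathbb E\,\kappa(\{i:U_i>V_i\})+\sum_i\Delta_i(\eta). \tag{10}$$

*Proof.* By linear programming duality, the minimum equals $\mathbb E_Q\varphi-\mathbb E_P\psi$ for functions satisfying

$$\varphi(x)-\psi(y)\le\kappa(D(x,y))\qquad\text{for all }x,y.$$

We may take $\varphi(x)=\min_y[\psi(y)+\kappa(D(x,y))]$. Then $\varphi$ has oscillation at most one in each coordinate.

**Step 1: rearrange one coordinate.** For $h:\Omega_i\to\mathbb R$, define

$$h^*(u)=\min\{a:P_i(h\le a)\ge F(u)\},\qquad u\in\mathbb R.$$

This function is nondecreasing and takes values in the range of $h$. The variable $h^*(V_i)$ has the law of $h$ under $P_i$. Also, $h\le\tilde h+c$ implies $h^*\le\tilde h^*+c$ for a constant $c$.

The set $\{h^*>a\}$ is an upper half-line, possibly empty or all of $\mathbb R$, with $F$-probability $P_i(h>a)$. By (9),

$$\mathbb P[h^*(U_i)>a]=\tau_\eta(P_i(h>a)).$$

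For any law $\nu$ on $\Omega_i$, we have $\nu(h>a)\le\tau_\eta(P_i(h>a))+e_\eta(\nu,P_i)$. Integrating over $a\in[\min h,\max h]$ yields

$$\mathbb E_\nu h\le\mathbb E\,h^*(U_i)+(\max h-\min h)\,e_\eta(\nu,P_i). \tag{11}$$

**Step 2: rearrange all coordinates, last to first.** Set $\varphi_n=\varphi$ and define

$$\varphi_{i-1}(x_{<i},u_i,u_{>i})=\big[\varphi_i(x_{<i},\cdot,u_{>i})\big]^*(u_i).$$

Define $\psi_i$ from $\psi_n=\psi$ in the same way. By the comparison property in Step 1, each $\varphi_i$ has oscillation at most one in each of its remaining discrete coordinates.

For this step, take $U$ independent of $X$. Applying (11) conditionally on $(X_{<i},U_{>i})$ gives

$$\mathbb E\,\varphi_i(X_{\le i},U_{>i})\le\mathbb E\,\varphi_{i-1}(X_{<i},U_{\ge i})+\Delta_i(\eta).$$

Since $P$ is a product law, the corresponding steps for $\psi$ preserve the mean. Therefore

$$\mathbb E_Q\varphi\le\mathbb E\,\varphi_0(U)+\sum_i\Delta_i(\eta),\qquad\mathbb E_P\psi=\mathbb E\,\psi_0(V). \tag{12}$$

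**Step 3: follow the constraint.** We claim that, for all arguments,

$$\varphi_i(x_{\le i},u_{>i})-\psi_i(y_{\le i},v_{>i})\le\kappa\big(\{j\le i:x_j\ne y_j\}\cup\{j>i:u_j>v_j\}\big). \tag{13}$$

This holds at $i=n$. Assume it at $i$, and fix all arguments outside coordinate $i$. Let $h$ and $\tilde h$ be the resulting sections of $\varphi_i$ and $\psi_i$, and let $D$ be the set of indices other than $i$ on the right of (13).

Taking $x_i=y_i$ gives $h\le\tilde h+\kappa(D)$. Hence, if $u_i\le v_i$,

$$h^*(u_i)\le h^*(v_i)\le\tilde h^*(v_i)+\kappa(D).$$

If $u_i>v_i$, use instead

$$h^*(u_i)-\tilde h^*(v_i)\le\max h-\min\tilde h\le\kappa(D\cup\{i\}).$$

This proves (13) at $i-1$. At $i=0$, evaluate (13) on the given coupling of $U$ and $V$, and combine it with (12). □

### 5.2 Coupling two logistic samples

**Proposition 2** (A location shift is dominated by a rank shift). *If $r$ is an integer with $r\ge(n+1)t_\eta$, then $U$ and $V$ can be coupled so that $|\{i:U_i>V_i\}|\le r$ almost surely.*

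*Proof.* The cases $\eta=0$ and $r\ge n$ are trivial. Otherwise put $m=n-r$, and consider the order statistics

$$u_k=U_{(k)},\qquad v_k=V_{(k+r)},\qquad1\le k\le m.$$

It suffices to couple these two vectors so that $u_k\le v_k$ for every $k$. Indeed, complete each sorted sample using its conditional law, and pair $U_{(k)}$ with $V_{(k+r)}$, taking indices modulo $n$. Listing the $n$ pairs in an independent uniformly random order restores both i.i.d. laws. At most $r$ pairs violate the order.

We will generate the vectors outward from a random starting point. Above that point the hazard rates will be favorably ordered, and below it the reversed hazard rates will be.

**Step 1: choose thresholds.** Set $s_0=+\infty$ and $s_m=-\infty$. By (9), the ratio $\bar G/\bar F$ increases strictly from $1$ to $e^\eta$. For $1\le j<m$, let $s_j$ solve

$$j\bar G(s_j)=(j+r)\bar F(s_j) \tag{14}$$

if a solution exists, and put $s_j=+\infty$ otherwise. Then $s_0\ge s_1\ge\dots\ge s_m$, and the finite thresholds are distinct. For real $s$ and $1\le j<m$,

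$$(j+r)\bar F(s)\ge j\bar G(s)\quad\text{if }s\le s_j, \tag{15}$$

$$(n-j)G(s)\ge(m-j)F(s)\quad\text{if }s\ge s_j. \tag{16}$$

Inequality (15) follows from the definition. For (16), use

$$\big[(n-j)G-(m-j)F\big]+\big[(j+r)\bar F-j\bar G\big]=r-n(F-G)\ge0,$$

and note that the second bracket is nonpositive for $s\ge s_j$.

**Step 2: define the crossing point.** Let $z_1<\dots<z_m$, with no entry equal to a threshold. Exactly one of the following occurs, for exactly one index:

- $s_k<z_k<s_{k-1}$ for some $1\le k\le m$. In this case set $c(z)=z_k$.
- $z_j<s_j<z_{j+1}$ for some $1\le j<m$. In this case set $c(z)=s_j$.

To see this, let $k$ be the first index with $z_k>s_k$. The first case holds if $z_k<s_{k-1}$. Otherwise the second holds with $j=k-1$. Conversely, the first case at $k$, or the second at $j=k-1$, forces $k$ to be that first index.

**Step 3: order the crossing points.** For $0\le j\le m$, define the functions

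$$\alpha_j=\binom njG^j\bar G^{\,n-j},\qquad\tilde\alpha_j=\binom n{j+r}F^{j+r}\bar F^{\,m-j}.$$

At a finite threshold $s_j$, the laws of $c(u)$ and $c(v)$ have atoms $\alpha_j(s_j)$ and $\tilde\alpha_j(s_j)$. On $(s_k,s_{k-1})$, their densities are those of $u_k$ and $v_k$. By (9), these are respectively

$$k\bar G\alpha_k=(n-k+1)G\alpha_{k-1},\qquad(k+r)\bar F\tilde\alpha_k=(m-k+1)F\tilde\alpha_{k-1}. \tag{17}$$

Let $R$ be the likelihood ratio of $c(v)$ to $c(u)$. On each of these intervals,

$$(\log R)'=\big[k+r-(n+1)F\big]-\big[k-(n+1)G\big]=r-(n+1)(F-G)\ge0.$$

This is where the factor $n+1$ is needed. At a finite threshold, (14), (16) and (17) give

$$R(s_j-)=\frac{(m-j)F(s_j)}{(n-j)G(s_j)}R(s_j)\le R(s_j),\qquad R(s_j+)=\frac{(j+r)\bar F(s_j)}{j\bar G(s_j)}R(s_j)=R(s_j).$$

Thus $R$ is nondecreasing on $\mathbb R$, which implies stochastic order. We may therefore draw $a\le b$ with the laws of $c(u)$ and $c(v)$.

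**Step 4: generate outward.** Given a crossing point $c$, call index $k$ *high* if $c\ge s_{k-1}$ and *low* if $c\le s_k$. High entries lie above $c$ and low entries lie below it. At most one index is neither, and its entry equals $c$. Index $1$ is never high, and index $m$ is never low.

Conditioning on the crossing point fixes either one order statistic or the number of observations below a threshold. In both cases, the observations on the two sides form independent samples from the two truncated laws (David & Nagaraja, 2003, Chapter 2).

For a high index, $u_k$ is therefore the minimum of $n-k+1$ draws conditioned to exceed $u_{k-1}\vee a$. For a low index, it is the maximum of $k$ draws conditioned to lie below $u_{k+1}\wedge a$. The corresponding counts for $v_k$ are $m-k+1$ and $k+r$.

By (9), a draw from $G$ has hazard rate $G$ and reversed hazard rate $\bar G$, and likewise for $F$. Let $\xi_1,\dots,\xi_m$ be independent standard exponential variables, independent of $(a,b)$. In each vector, generate the high entries in increasing order of $k$ by solving

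$$\int_{u_{k-1}\vee a}^{u_k}(n-k+1)G(s)\,ds=\xi_k,\qquad\int_{v_{k-1}\vee b}^{v_k}(m-k+1)F(s)\,ds=\xi_k. \tag{18}$$

Generate the low entries in decreasing order of $k$ by solving

$$\int_{u_k}^{u_{k+1}\wedge a}k\bar G(s)\,ds=\xi_k,\qquad\int_{v_k}^{v_{k+1}\wedge b}(k+r)\bar F(s)\,ds=\xi_k. \tag{19}$$

Each vector uses each $\xi_k$ at most once, so both have the required laws.

**Step 5: check the order.** We first show that $u_k\vee a\le v_k\vee b$, by induction on increasing $k$. If $k$ is not high for $a$, the left side is $a\le b$. If $k$ is high for $a$, it is also high for $b$. Suppose in that case that $u_k>v_k$. By induction, the second interval in (18) is then a strictly shorter subinterval of the first. Both lie in $[s_{k-1},\infty)$, where the first integrand is positive and dominates the second by (16). This contradicts (18), so $u_k\le v_k$.

Next, $u_k\wedge a\le v_k\wedge b$, by induction on decreasing $k$. If $k$ is not low for $b$, the right side is $b\ge a$. If $k$ is low for $b$, it is also low for $a$. In that case $u_k>v_k$ would make the first interval in (19) a strictly shorter subinterval of the second. Both lie in $(-\infty,s_k]$, where the second integrand dominates by (15). Hence $u_k\le v_k$ again.

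We have shown $u_k\le v_k$ whenever $k$ is high for $a$ or low for $b$. Every other index satisfies $u_k\le a\le b\le v_k$. □

### 5.3 Completing the coupling theorem

*Proof of Theorem 1.* The function

$$\kappa(D)=\sum_{B\in\mathcal B}\big(|D\cap B|-r_{|B|}(\eta)\big)_+$$

satisfies the hypothesis of Proposition 1. Apply Proposition 2 independently in each block. The resulting coupling has $\kappa(\{i:U_i>V_i\})=0$ almost surely.

Suppose the record and transcript spaces are finite. For each transcript $\pi$, Proposition 1 couples $\mathcal L(X\mid\Pi=\pi)$ with $P$ at a cost no greater than the sum of the conditional defects. The dataset $Y$ has law $P$ given every $\pi$, so it is independent of $\Pi$. Averaging proves (3), and the one-block partition gives (2). Appendix A passes to standard Borel spaces. □

## 6 SHARPNESS AND OTHER GEOMETRIES

### 6.1 What cannot be improved

**The additional record.** The upper bound in Theorem 2 cannot be replaced by $\lceil nt_\eta\rceil$. Take $n=2$ and $\eta=2\log3$, so that $nt_\eta=1$. A linear score tilts $\mathrm{Bernoulli}(1/4)^{\otimes2}$ to $\mathrm{Bernoulli}(3/4)^{\otimes2}$. The point $(1,1)$ then has posterior mass $9/16$, while its radius-one neighborhood has prior mass $7/16$. Hence $W_\infty=2$.

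Both terms of Theorem 3 are also forced by an explicit mechanism.

**Proposition 3** (A matching mechanism). *For all $n$, $\epsilon\ge0$ and $\delta\in[0,1]$, there are an i.i.d. law $P$ and an $(\epsilon,\delta)$-DP mechanism with the following property. Every $Y\sim P$ independent of $\Pi$ satisfies*

$$\mathbb E\big(d_H(X,Y)-\rho\big)_+\ge(1-\delta)(nt_\epsilon-\rho)_++\delta(n-\rho)_+\qquad\text{for all }\rho\ge0.$$

*Proof.* Let the records be uniform on $\mathbb R/\mathbb Z$, and let $I$ be an arc of length $p=p_\epsilon$. Let $W_i$ be independent noises with density $(1-p)/p$ on $I$ and $p/(1-p)$ elsewhere. The ratio of these values is $e^\epsilon$. Release $(0,X+W)$ with probability $1-\delta$, and $(1,X)$ otherwise. This mechanism is $(\epsilon,\delta)$-DP.

Given an output $(0,z)$, the arc $z_i-I$ contains $X_i$ with probability $1-p$ and $Y_i$ with probability $p$. The conditional mean of $d_H(X,Y)$ is therefore at least $n(1-2p)=nt_\epsilon$. Given an output $(1,x)$, the distance is $n$ almost surely. Jensen's inequality completes the proof. □

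**Individual laws.** The mean and almost-sure profiles nearly agree in the worst case, but can differ greatly for a particular law. Let $P=\mathrm{Bernoulli}(p)^{\otimes n}$, fix $\eta>0$, and put $\rho=\Theta_P^\infty(\eta)$. The linear tilt and the all-ones dataset give

$$\tau_\eta(p)^n\le\binom n\rho p^{\,n-\rho}.$$

With $x=\rho/n$, this implies $x\log\frac e{xp}\ge\log\frac{\tau_\eta(p)}p$. As $p\to0$, we obtain $\rho/n\ge(1-o(1))\,\eta/\log(1/p)$. In contrast, PDP's tensorization gives $\Theta_P(\eta)/n\le(e^\eta-1)p$. Thus no constant-factor comparison holds between the two profiles for each fixed law.

### 6.2 Unequal sensitivities

**Corollary 3** (Weighted edits). *Fix $c_1,\dots,c_n\ge0$, and suppose $0<t_\eta<1/2$. For $\mathrm{Lip}(g)\le\eta$, some coupling of $Q_g$ and $P$ satisfies*

$$\sum_ic_i\mathbf 1_{\{X_i\ne Y_i\}}\le\frac{t_\eta}{1-2t_\eta}\sum_ic_i+\max_ic_i\qquad\text{almost surely}.$$

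*Proof.* Sort the weights in decreasing order. Split them into consecutive blocks of length $\ell=\lfloor1/t_\eta\rfloor-1$, with the last block possibly shorter. Since $r_\ell(\eta)=1$, (3) and Lemma 1(a) allow at most one mismatch per block. The largest weight in each block after the first is at most the average weight in the preceding block. The total is therefore at most $\max_ic_i+\ell^{-1}\sum_ic_i$, and $\ell>1/t_\eta-2$. □

### 6.3 Sampling without replacement

**Corollary 4** (Almost-sure slice profile). *Let $P$ be uniform on the $K$-subsets of $[N]$, where $1\le K<N$, and put $M=\min(K,N-K)$. Under the swap distance $K-|S\cap S'|$, we have $\Theta^\infty_P(\eta)\le r_M(\eta)$.*

*Proof.* By taking complements, assume $K=M$. Floyd's algorithm (Bentley & Floyd, 1987) produces a uniform $K$-subset from independent draws $T_j$, uniform on $[j]$, for $j=N-K+1,\dots,N$. Starting from the empty set, step $j$ adds $T_j$ if it is absent and adds $j$ otherwise.

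This map is $1$-Lipschitz from Hamming distance to swap distance. Changing one draw creates at most one swap. If the two current sets are $C\cup\{a\}$ and $C\cup\{b\}$, a later draw outside $\{a,b\}$ adds the same element to both. The draw $a$ at step $j$ gives $C\cup\{a,j\}$ and $C\cup\{a,b\}$, which are again one swap apart. The draw $b$ is symmetric.

Pull the score back to the $K$ independent draws, apply Theorem 2, and push the coupling forward. □

## 7 CONCLUSION

For independent records, the worst-case bound on mean posterior drift is also an almost-sure bound, up to rounding and one record. A privately used dataset can therefore be treated as a fresh dataset contaminated at rate about $\tanh(\epsilon/4)$. Approximate privacy adds at most $n\delta$ contaminated records in expectation.

The coupling comes from duality and depends on the data law and the mechanism. We give no efficient sampler for it. The applications need only its existence, since their corrections depend on the mechanism only through $\epsilon$ and $\delta$.

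## REFERENCES

Anonymous. Posterior drift profiles for adaptive generalization and concentration. Manuscript under review. Cited as PDP.

R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In *STOC*, 2016. arXiv:1511.02513.

J. Bentley and R. Floyd. Programming pearls: A sample of brilliance. *Communications of the ACM*, 30(9), 1987.

H. A. David and H. N. Nagaraja. *Order Statistics*. Wiley, third edition, 2003.

I. Diakonikolas and D. M. Kane. *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press, 2023.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015a.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NeurIPS*, 2015b.

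L. H. Harper. Optimal numberings and isoperimetric problems on graphs. *Journal of Combinatorial Theory*, 1, 1966.

L. H. Harper. On an isoperimetric problem for Hamming graphs. *Discrete Applied Mathematics*, 95, 1999.

C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, and M. Shenfeld. A new analysis of differential privacy's generalization guarantees. In *ITCS*, 2020. arXiv:1909.03577.

P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. In *ICML*, 2015.

K. A. Khudiakova, J. Maas, and F. Pedrotti. $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. *Annals of Applied Probability*, 35(3), 2025.

C. H. Lampert, M. Cairney-Leeming, and H. Zakerinia. From privacy to generalization: Linear max-information bounds for differentially private learning algorithms. arXiv:2605.26222, 2026.

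K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3), 1986.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 1989.

R. Rogers, A. Roth, A. Smith, and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. In *FOCS*, 2016.

M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

T. Steinke, M. Nasr, and M. Jagielski. Privacy auditing with one (1) training run. In *NeurIPS*, 2023. arXiv:2305.08846.

## A STANDARD BOREL SPACES

We complete the proof of Theorem 1 by finite approximation. Identify each record space and the transcript space with a Borel subset of the compact space $\mathcal C=\{0,1\}^{\mathbb N}$. Let a superscript $k$ denote keeping the first $k$ digits and replacing the rest by zeros. Write $P_i^k$ for the image of $P_i$.

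**Truncation does not increase the defects.** For a set $S$ of truncated symbols with preimage $\tilde S$,

$$\mathbb P[X_i^k\in S\mid\Pi^k,X^k_{<i}]=\mathbb E[\nu_i(\tilde S)\mid\Pi^k,X^k_{<i}]\le\tau_\eta(P_i^k(S))+\mathbb E[e_\eta(\nu_i,P_i)\mid\Pi^k,X^k_{<i}].$$

Hence the $i$th defect of $(\Pi^k,X^k)$ relative to $\bigotimes_iP_i^k$ is at most $\Delta_i(\eta)$. The finite case supplies a law $\Gamma_k$ for a triple $(\pi,x,y)\in\mathcal C^{2n+1}$ with three properties:

- its $(\pi,x)$-marginal is $\mathcal L(\Pi^k,X^k)$;
- its $(\pi,y)$-marginal is $\mathcal L(\Pi^k)\otimes\bigotimes_iP_i^k$;
- $\int\kappa(D(x,y))\,d\Gamma_k\le\sum_i\Delta_i(\eta)$.

**Passing to the limit.** By compactness, a subsequence converges weakly to a law $\Gamma$. Truncations converge pointwise, so the two marginals of $\Gamma$ are $\mathcal L(\Pi,X)$ and $\mathcal L(\Pi)\otimes P$. In particular, $\Gamma$ is concentrated on the original spaces.

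Each set $\{x_i\ne y_i\}$ is open and $\kappa$ is nondecreasing, so the bounded function $\kappa(D(x,y))$ is lower semicontinuous. The cost bound passes to $\Gamma$ by the portmanteau theorem. Finally, draw $Y$ from its conditional law under $\Gamma$ given $(\Pi,X)$. □

## B COMPARISON WITH PRIOR WORK

**Drift profiles and transport.** The profile, the mean bounds with constant $\tanh(\eta/4)$, and the treatment of approximate privacy as an expected excess come from PDP. Its coupling proof is sequential, in the tradition of Marton (1986). Such couplings cannot give Theorem 2. In the Bernoulli example used there, suppose each new pair has the correct marginals given all earlier pairs. Its conditional mismatch probability is then at least $t_\eta$, so the total number of mismatches stochastically dominates $\mathrm{Binomial}(n,t_\eta)$.

The closest almost-sure result is that of Khudiakova et al. (2025, Proposition 1.1). It bounds the Euclidean distance $W_\infty(Q_g,P)$ by $\mathrm{Lip}(g)/\lambda$ for a $\lambda$-strongly log-concave law. Theorem 2 is a Hamming counterpart with no condition on the marginals.

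**Generalization from privacy.** For sensitivity $1/n$, small $\epsilon$ and $\delta$, and $n\ge\epsilon^{-2}\log(4\epsilon/\delta)$, Bassily et al. (2016) bound the realized generalization error by $18\epsilon$ with failure probability $\delta/\epsilon$. Taking $\gamma=2\epsilon$ and $\beta=\delta/(2\epsilon)$ in (8) gives $3\epsilon+2/n$ with the same failure probability.

Under approximate DP, Jung et al. (2020) bound the *posterior mean* error of such a query by $e^\epsilon-1+4c$ with failure probability $\delta/c$. PDP sharpens the leading term to $\tanh(\epsilon/4)$. Equation (7) controls the realized value with that leading term and with the statistic's own fresh-data tail.

Steinke et al. (2023) obtain sharp comparisons with randomized response for sums of membership guesses. These results concern numerical scores or queries. Theorem 3 couples the datasets themselves, and one coupling serves every subsequent analysis.

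**Max-information.** Dwork et al. (2015b), Rogers et al. (2016), and Lampert et al. (2026) also treat arbitrary selected events. They multiply an event's fresh probability by an exponential factor, usually with an additive failure term. Corollary 1 instead enlarges the event and, under pure DP, has neither a factor nor an additive term. Neither approach dominates: enlargement is ineffective when a few edits reach the event from most datasets.

**Origins of the tools.** Coordinatewise compression is classical in isoperimetry, and Harper (1966; 1999) studies the growth of neighborhoods in the cube and in Hamming graphs. Reduction to one dominating pair of distributions underlies the composition theorem of Kairouz et al. (2015). Proposition 1 combines these ideas at the level of dual transport potentials. Coupling through shared cumulative hazards is also standard (Shaked & Shanthikumar, 2007). The additional ingredient in Proposition 2 is the crossing point, which separates the regions where the two hazard comparisons hold and itself has a monotone likelihood ratio.
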